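# On Coloring Once: Conservativity in Structures of Bounded Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structure is ptp-conservative, in the sense of Gogacz and Marcinkowski, if for every $m$ it can be colored so that a finite quotient by positive types preserves all unary conjunctive queries with $m$ variables. The coloring, and the number of colors, may depend on $m$. We ask whether one finite coloring can serve for all $m$, and prove that it can for every countable structure whose Gaifman graph has bounded expansion. Every countable graph of unbounded expansion carries a structure for which this fails, and it also fails for some dense conservative structures. The main tool is a fact about graphs: a countable graph of bounded expansion has a single finite coloring from which $p$-centered colorings, for all $p$, can be read locally.

## 1. Introduction

Many finite model constructions in database theory start from an infinite structure, usually the chase, and fold it into a finite one. The difficulty is to fold without making new queries true. Gogacz and Marcinkowski [GM13] introduced a canonical way of folding, in order to prove that binary theories with bounded derivation depth (BDD) are finitely controllable.

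The *positive $n$-type* of an element $e$ of a structure $\mathcal C$ is the set of conjunctive queries $\Psi(y)$, with at most $n$ variables, that are true at $e$. Write $a\equiv_n b$ if $a$ and $b$ have the same positive $n$-type. The finite structure $M_n(\mathcal C)$ has the classes of $\equiv_n$ as elements. Its atoms are the images of the atoms of $\mathcal C$ under the quotient map $q_n$.

This quotient is usually too coarse: it folds an infinite chain into a chain ending with a loop. So one first passes to a *coloring* $\bar{\mathcal C}$, an expansion of $\mathcal C$ by finitely many unary predicates that partition the domain.

**Definition 1** ([GM13]). A coloring $\bar{\mathcal C}$ is *$n$-conservative up to size $m$* if, for each element $e$ and each conjunctive query $\Psi(y)$ over the signature of $\mathcal C$ with at most $m$ variables,
$$M_n(\bar{\mathcal C})\models\Psi(q_n(e))\iff \mathcal C\models\Psi(e).$$
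The structure $\mathcal C$ is *ptp-conservative* if for each $m$ there are a coloring and a number $n$ with this property.

It is shown in [GM13] that very treelike DAGs and binary structures of bounded degree are ptp-conservative. The coloring is chosen after $m$. For the chain, $m+1$ colors are used, with the comment that larger $m$ calls for more colors [GM13, Example 4].

We ask whether the quantifiers can be exchanged. Can a structure be colored *once*, so that the sequence $M_1(\bar{\mathcal C}),M_2(\bar{\mathcal C}),\dots$ is eventually right about every query?

**Definition 2.** A coloring is *convergent* if, for each $m$, it is $n$-conservative up to size $m$ for all sufficiently large $n$.

By a *structure over* a graph $G$ we mean a structure whose elements are the vertices of $G$ and whose Gaifman graph is a subgraph of $G$. Its signature is finite and relational, with no restriction on arities.

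**Theorem 1 (The main result).** *For a countable graph $G$ the following are equivalent:*

1. *every structure over $G$ is ptp-conservative;*
2. *every structure over $G$ has a convergent coloring;*
3. *$G$ has bounded expansion.*

*The number of colors in (2) can be bounded by a function of the weak coloring number $\mathrm{wcol}_2(G)$ alone.*

Bounded expansion covers both classes from [GM13], and also planar graphs and all graphs that exclude a fixed topological minor. For instance, one fixed number of colors is enough for all countable structures with a planar Gaifman graph, whatever the signature and the query.

The new part of the theorem is (2). The equivalence of (1) and (3) is essentially a translation of results of Nešetřil and Ossona de Mendez on restricted homomorphism dualities [NO08b, NO14]. Their method uses a different centered coloring [NO08a] for each size of the forbidden pattern, and the number of colors grows with that size. Our Main Lemma says that finitely many bits per vertex can encode centered colorings of all orders together.

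Three earlier lines of work come close to this lemma. Van den Heuvel and Kierstead [HK21] found a single linear *order* that witnesses bounded expansion at every radius. An order, however, is not a bounded amount of information per vertex. Limit aperiodic colorings of groups [GJS09, ABT19] and of graphs of bounded degree [AB18] break symmetry at all scales with finitely many colors. The sparse advice schemes of Balliu et al. [B+24] store data at low density and decode it locally, within a radius that depends on the maximum degree. In our setting the degrees are unbounded, and this is the source of the main difficulty.

The Main Lemma is stated in Section 2. Section 3 derives Theorem 1 from it, and Section 4 proves it. Neither of these two sections uses the arguments of the other. Section 5 gives consequences for the chase and for finite graphs, and shows that a dense structure can be ptp-conservative without having a convergent coloring.

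### 1.1 Queries and sparse graphs – preliminaries

Signatures are finite and relational, with positive arities. A constant can be treated as a one-element unary predicate, which changes the number of variables in a query by a bounded amount. Equality atoms can be removed by identifying variables, so we ignore them. A UCQ is a finite union of conjunctive queries.

In the *Gaifman graph* of a structure, two distinct elements are adjacent if they occur in a common atom. Connectivity in a structure always refers to this graph.

Let $<$ be a linear order on the vertices of a graph $G$. Let $W_r[u]$ be the set of vertices $x$ for which there is a path from $u$ to $x$, of length at most $r$, whose least vertex is $x$. The number $\mathrm{wcol}_r(G)$ is the minimum, over all orders, of $\sup_u|W_r[u]|$. We say that $G$ has *bounded expansion* if $\mathrm{wcol}_r(G)$ is finite for every $r$. By Zhu's theorem [Z09] and compactness, this holds exactly when the finite subgraphs of $G$ form a class of bounded expansion in the usual sense.

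We will use four known facts.

**(F1)** A directed graph with out-degrees at most $d$ has a coloring with $2d+1$ colors in which the ends of each arc, other than a loop, get different colors. (Finite subgraphs are $2d$-degenerate, and compactness does the rest.)

**(F2)** A possibly infinite family of finite sets has a system of distinct representatives if any $k$ of its members together contain at least $k$ elements [H48].

**(F3)** Every countable connected graph has a *normal* spanning tree: a rooted spanning tree such that, of the two ends of any edge of the graph, one is an ancestor of the other [J69]. For finite graphs this is a depth-first search tree.

**(F4)** If $G$ does not have bounded expansion, then for some $r$ it contains subdivisions of finite graphs of arbitrarily large chromatic number, with every edge replaced by a path of length at most $r$. This is [NO14, Theorem 6], where it is derived from a lemma of Dvořák.

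## 2. Colorings that can be read

### 2.1 The plan of the proof

A quotient by types is safe for queries with $m$ variables as soon as the types reveal a partition of the following kind.

**Definition 3.** Let $\gamma$ be a function on the vertices of a graph, with finitely many values. A *center* of a set $S$ is a vertex of $S$ whose value is taken by no other vertex of $S$. The function $\gamma$ is *$p$-centered* if every nonempty connected set on which it takes at most $p$ values has a center.

We cannot simply write such functions on the vertices, because we need one for every $p$. But $n$ may be much larger than $m$, so an element may look far away to learn its value. The proof uses this freedom in three steps.

First, we name blocks of vertices instead of single vertices. For a fixed $p$, blocks built along paths of $t$ vertices will need only polynomially many names in $t$. A name then takes $O(\log t)$ bits, which is a small fraction of what the path can hold.

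Second, we reserve a fraction $2^{-r-1}$ of each path for the $r$-th function. In this way infinitely many functions share the same paths.

Third, a graph of unbounded degree cannot in general be partitioned into long paths, so some vertices have no memory of their own. We show that each of them either needs no name, or can borrow one from a vertex on a long path. The borrowing can be arranged for all $p$ together, with each lender using just one edge (Lemma 7). This is the key step.

### 2.2 The ruler

For an integer $i\ne0$ let $\nu(i)$ be the exponent of $2$ in $i$. Put $\rho(i)=\nu(i)\bmod 2$, and $\rho(0)=\bot$. This is the classical period-doubling sequence, and the next lemma is a standard property of it.

**Lemma 1.** *Let $t$ be a power of $2$. If $\rho(i-j)=\rho(i'-j)$ for all $0\le j<2t$, then $i\equiv i'\pmod t$.*

*Proof.* Otherwise $a=\nu(i-i')$ satisfies $2^{a+2}\le 2t$. Choose $0\le j<2^{a+2}$ with $i-j\equiv 2^{a+1}\pmod{2^{a+2}}$. Then $\nu(i-j)=a+1$ and $\nu(i'-j)=a$, a contradiction. □

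**Example 1.** Take the chain with atoms $E(a_i,a_{i+1})$ for $i\ge1$, and color $a_i$ with $\rho(-i)$. By Lemma 1, each residue class of indices modulo a power $t$ of $2$ is defined by a UCQ which looks $2t-1$ steps ahead. The function $a_i\mapsto i\bmod t$ is $p$-centered for $p<t$. So, by Lemma 4 below, this coloring is convergent. Two colors are enough for the chain, for all $m$ at once.

### 2.3 Local formulas and the Main Lemma

In a colored graph with edge relation $E$, *local formulas* $\varphi(x)$ are built from the color tests $K(x)$ using $\wedge$, $\vee$, and the step $\exists x'\,(E(x,x')\wedge\varphi(x'))$. There is no negation and no counting. Each local formula is equivalent to a UCQ.

A function on the vertices is *readable* if it has finitely many values, and the preimage of each value is defined by a local formula.

**Lemma 2 (The Main Lemma).** *Every countable graph $G$ of bounded expansion has a proper coloring such that, for every $p$, some $p$-centered function is readable in it. The number of colors is bounded by a function of $\mathrm{wcol}_2(G)$.*

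## 3. From the Main Lemma to Theorem 1

The implication from (2) to (1) is immediate. We prove that (3) implies (2), and then that (1) implies (3).

### 3.1 Flat structures

Call a structure $\mathcal K$ *$p$-flat* if its domain is partitioned by $p$ distinguished unary predicates, called *shades*, and every nonempty connected set has an element whose shade is unique in that set. Write $a\sim b$ if some endomorphism of $\mathcal K$ maps $a$ to $b$ and some endomorphism maps $b$ to $a$.

Part (a) of the next lemma is the known bound on cores of bounded treedepth [NO06]. We include its proof because our structures may be infinite.

**Lemma 3.** *Let $\mathcal K$ be $p$-flat and let $e\in\mathcal K$.*

*(a) Some endomorphism of $\mathcal K$ fixes $e$ and has an image whose size is bounded in terms of $p$ and the signature.*

*(b) Some endomorphism of $\mathcal K$ fixes $e$ and is constant on every class of $\sim$.*

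*Proof.* Both parts go by induction on $p$, for all signatures at once. For $p=0$ the structure is empty.

We use one construction in both parts. Suppose $c$ is the only element of its shade in a structure $\mathcal L$. Let $\mathcal L-c$ have the remaining elements as its domain. For each relation $R$ of $\mathcal L$ and each proper subset $J$ of its positions, it has the relation obtained by putting $c$ in the positions from $J$. This structure has one shade fewer, and its Gaifman graph is that of $\mathcal L$ with $c$ deleted. The endomorphisms of $\mathcal L$ are exactly those of $\mathcal L-c$, extended by $c\mapsto c$.

(a) We can name $e$ by a new unary predicate, so it is enough to find any endomorphism with a bounded image. If $\mathcal K$ is connected, take an element $c$ of unique shade and apply induction to $\mathcal K-c$. In general, this maps each component into a substructure of bounded size. These substructures have boundedly many isomorphism types, so we can map them further onto one representative of each type.

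(b) Group the components of $\mathcal K$ by homomorphic equivalence. Elements related by $\sim$ lie in the same group. They are also related by $\sim$ as computed inside that group, because a homomorphism from one component to another extends by the identity to an endomorphism. So we can treat the groups separately, choosing an arbitrary element in place of $e$ where necessary. Assume, then, that all components are homomorphically equivalent.

Let $\mathcal B$ be the component of $e$, and let $c$ be an element whose shade is unique in $\mathcal B$. There is a homomorphism $\pi:\mathcal K\to\mathcal B$ which is the identity on $\mathcal B$. It sends all elements of the shade of $c$ to $c$. Let $\mathcal L$ be obtained from $\mathcal K$ by identifying all these elements with $c$. Then $\pi$ induces a homomorphism $\pi':\mathcal L\to\mathcal B$.

The Gaifman graph of $\mathcal L-c$ is an induced subgraph of that of $\mathcal K$, so $\mathcal L-c$ is $(p-1)$-flat. Every endomorphism of $\mathcal K$ induces one of $\mathcal L$. Hence elements of $\mathcal L-c$ which are related by $\sim$ in $\mathcal K$ are also related by $\sim$ in $\mathcal L-c$.

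By induction, $\mathcal L-c$ has an endomorphism $f$ which is constant on its $\sim$-classes, and which fixes $e$ if $e\neq c$. (If $\mathcal L-c$ is empty, take the empty map.) Extend $f$ by $c\mapsto c$. The composition of the quotient map $\mathcal K\to\mathcal L$, then $f$, then $\pi'$, is the required endomorphism. □

### 3.2 Bounded expansion is enough

**Lemma 4.** *Let $\bar{\mathcal C}$ be a coloring of $\mathcal C$. Suppose that for each $m$ the Gaifman graph has an $m$-centered function whose classes are defined in $\bar{\mathcal C}$ by UCQs. Then $\bar{\mathcal C}$ is convergent.*

*Proof.* Fix $m$ and such a function $\gamma$. Let $k$ bound the number of variables in the disjuncts that define its classes.

For a set $Y$ of at most $m$ classes, let $\mathcal K_Y$ be the substructure of $\bar{\mathcal C}$ induced on their union, with these classes added as shades. It is $|Y|$-flat. Let $b$ be a bound from Lemma 3(a) that is valid for all the finitely many sets $Y$. Take any $n\ge bk$. Since $n\geq k$, every class of $\equiv_n$ lies within one class of $\gamma$. We claim:

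(♠1) *If $a,a'\in\mathcal K_Y$ and $a\equiv_n a'$ in $\bar{\mathcal C}$, then $a\sim a'$ in $\mathcal K_Y$.*

Take an endomorphism of $\mathcal K_Y$ which fixes $a$ and has an image $A$ with at most $b$ elements. Write a query with one variable for each element of $A$, the variable of $a$ being free. Put into it all atoms of $\bar{\mathcal C}$ on $A$. For each element of $A$, add a disjunct that it satisfies from the definition of its $\gamma$-class.

This query has at most $bk$ variables. It is true at $a$, and therefore at $a'$. A match at $a'$ maps the substructure of $\mathcal K_Y$ on $A$ homomorphically into $\mathcal K_Y$. So some endomorphism of $\mathcal K_Y$ sends $a$ to $a'$. By symmetry, (♠1) follows.

Now let $\Psi(y)$ have at most $m$ variables, and let $\sigma$ be a match of $\Psi$ in $M_n(\bar{\mathcal C})$ with $\sigma(y)=q_n(e)$. Let $Y$ consist of the $\gamma$-classes that contain the sets $\sigma(x)$. Take the endomorphism $g$ of $\mathcal K_Y$ given by Lemma 3(b) for $e$. By (♠1), $g$ takes a single value on each set $\sigma(x)$. Call this value $\tau(x)$.

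Each atom $R(x_1,\dots,x_l)$ of $\Psi$ is witnessed by an atom $R(a_1,\dots,a_l)$ of $\mathcal C$ with $a_i\in\sigma(x_i)$. This atom lies in $\mathcal K_Y$, and $g$ sends it to $R(\tau(x_1),\dots,\tau(x_l))$. So $\tau$ is a match of $\Psi$ in $\mathcal C$, and $\tau(y)=e$. The opposite implication in Definition 1 holds because $q_n$ is a homomorphism. □

Let now $\mathcal C$ be a structure over a countable graph $G$ of bounded expansion. Weak coloring numbers do not increase in subgraphs, so we can color the Gaifman graph of $\mathcal C$ as in the Main Lemma.

This coloring is proper. Hence two elements are adjacent exactly when they occur in a common atom and have different colors, which is expressible by a UCQ over $\bar{\mathcal C}$. It follows that all local formulas translate into UCQs, and Lemma 4 applies. This proves that (3) implies (2), with the stated bound on the number of colors.

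### 3.3 Bounded expansion is needed

The argument here follows the pattern of [NO14]. Suppose that $G$ does not have bounded expansion, and take $r$ from (F4).

We can choose pairwise disjoint subdivisions of finite graphs $H_1,H_2,\dots$ in $G$, with $\chi(H_i)\ge i$ and with paths of length at most $r$. Indeed, to make a subdivision avoid a finite set $X$ it is enough to delete at most $|X|$ vertices of the subdivided graph. This lowers its chromatic number by at most $|X|$.

Direct each subdividing path arbitrarily. If it has length $l$, put its $j$-th edge into a relation $E_{l,j}$. This gives a structure over $G$. Let $\Phi_l(x,y)$ say that a walk labeled $E_{l,1},\dots,E_{l,l}$ leads from $x$ to $y$. It holds only for the two ends of a subdividing path, so $\Phi_l(y,y)$ is false at every element.

Any homomorphism into a finite structure identifies two adjacent vertices of some $H_i$. At their common image some query $\Phi_l(y,y)$ becomes true, and it has at most $r$ variables. So the structure is not ptp-conservative. This proves that (1) implies (3).

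## 4. Proof of the Main Lemma

Fix a countable graph $G$ of bounded expansion. For each $r\ge1$ put $w_r=\mathrm{wcol}_r(G)$ and fix an order $<_r$ that attains this value. The sets $W_r[u]$ are taken with respect to $<_r$.

### 4.1 Two simplifications

Both lemmas of this subsection are standard in substance. The first says that only small connected sets matter.

**Lemma 5.** *Let $r=p\,2^{p+1}$. If every nonempty connected set with at most $r$ vertices has a center with respect to $\gamma$, then $\gamma$ is $p$-centered.*

*Proof.* We first show by induction on $j\le p$ that a path with at most $j$ values has fewer than $2^j$ vertices. This is clear for $j=0$. For $j>0$, suppose it has a subpath with exactly $2^j$ vertices, and delete a center of that subpath. One of the remaining parts has at least $2^{j-1}$ vertices and at most $j-1$ values, which is impossible.

Now suppose that a nonempty connected set $S$ has at most $p$ values and no center. Choose two vertices of $S$ for each value that occurs in $S$. Join one of the chosen vertices to all the others by paths in $S$. The union of these paths is connected, has at most $2p\cdot 2^p=r$ vertices, and has no center. This is a contradiction. □

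The second lemma lets us write on edges. The idea comes from oriented colorings [RS94].

**Lemma 6.** *Let $P_1,\dots,P_k$ be sets of ordered pairs of adjacent vertices. Then $G$ has a proper coloring, with a number of colors bounded in terms of $k$ and $w_2$, such that for adjacent $u,v$ the colors of $u$ and $v$ determine which of the $P_i$ contain $(u,v)$.*

*Proof.* By (F1) there is a function $\kappa$ with at most $2w_2+1$ values such that $\kappa(x)\neq\kappa(u)$ for all $x\in W_2[u]\setminus\{u\}$. It is a proper coloring.

The color of $u$ consists of $\kappa(u)$ and a table. For each neighbor $v<_2u$, the table records under the index $\kappa(v)$ which of the $P_i$ contain $(u,v)$ and which contain $(v,u)$. No index is used twice, because two such neighbors $v<_2v'$ satisfy $v\in W_2[v']$.

Consider an edge with $v<_2u$. The table of $u$ has an entry under $\kappa(v)$. The table of $v$ has no entry under $\kappa(u)$, because all smaller neighbors of $v$ belong to $W_2[u]$. So the two colors tell us which table to consult, and that table gives the answer. □

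In such a coloring, $\exists x'\,(P_i(x,x')\wedge\varphi(x'))$ is equivalent to a local formula whenever $\varphi$ is local.

### 4.2 Tapes

Using (F3), fix a normal spanning tree in each component of $G$. Let $T_z$ be the set of descendants of $z$, including $z$. Normality gives:

(♠2) *If an edge has exactly one end in $T_z$, its other end is a proper ancestor of $z$. Consequently, each nonempty connected set $S$ has a top vertex: a vertex $z\in S$ with $S\subseteq T_z$.*

For the second sentence, take a vertex of $S$ nearest to the root.

The *height* $h(z)\in\mathbb N\cup\{\infty\}$ is the supremum of the lengths of downward tree paths from $z$. For each vertex $z$ that is not a leaf we define $\mathrm{next}(z)$.

- If $h(z)$ is finite, $\mathrm{next}(z)$ is a child of height $h(z)-1$.
- If $z$ has a child of infinite height, $\mathrm{next}(z)$ is such a child.
- Otherwise the children of $z$ have finite but unbounded heights, and we call $z$ a *limit*. We then invent *virtual cells* $z_1,z_2,\dots$ and put $\mathrm{next}(z)=z_1$ and $\mathrm{next}(z_i)=z_{i+1}$.

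Virtual cells are not vertices of $G$. They will be simulated in Section 4.5. If the components of $G$ are finite, only the first case occurs.

The function $\mathrm{next}$ is injective, and it splits the vertices and virtual cells into sequences, which we call *tapes*. A tape is either finite and ends in a leaf, or it is infinite in one direction. We refer to all members of tapes as *cells*.

On a finite tape let $\mathrm{pos}(z)=h(z)$. On an infinite tape let the consecutive positions be $-1,-2,-3,\dots$ In both cases $\mathrm{next}$ lowers the position by one.

The *label* of a cell $z$ is the pair $(\rho(\mathrm{pos}(z)),\beta(z))$, where $\beta(z)$ is a *data bit* to be chosen in Section 4.4. Let $\mathrm{word}_L(z)$ be the sequence of labels of the $L$ consecutive cells starting at $z$, cut short if the tape ends.

(♠3) *If $t$ is a power of $2$ and $z$ is a vertex, then $\mathrm{word}_{2t}(z)$ determines $\min(h(z),t)$ and $\mathrm{pos}(z)\bmod t$.*

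Indeed, if $\bot$ occurs in the word, its place gives $h(z)=\mathrm{pos}(z)$. Otherwise $h(z)\ge2t$, and Lemma 1 applies.

### 4.3 Borrowing memory

Put $d_r=(2^r+1)w_r$. Choose a power of two $t_r\ge2^{r+1}$ so large that

(♠4) $\quad 2^{\,t_r/2^{r+1}}>4\,w_r\,d_r\,t_r^3.$

This is possible because $w_r$ and $d_r$ do not depend on $t_r$. A vertex is *$r$-high* if its height is at least $t_r$, and *$r$-low* otherwise. Ancestors of $r$-high vertices are $r$-high.

For an $r$-low vertex $z$, let $N_r(z)$ be the set of $r$-high vertices $v$ that can be reached from $z$ by a path of length at most $r$ whose vertices, other than $v$, lie in $T_z$. Call $z$ *$r$-busy* if $|N_r(z)|\ge d_r$.

**Lemma 7.** *There is a partial function $\ell$, sending vertices to their neighbors, with the following property. For every $r\geq 1$ and every $r$-busy $z$, there is an $r$-high vertex $v$ with $\ell(v)\in T_z$.*

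The function $\ell$ does not depend on $r$.

*Proof.* Call $(r,z)$ a *demand* if $z$ is $r$-busy and no proper descendant of $z$ is $r$-busy. Low vertices have finite height, so each $r$-busy vertex has a descendant $z$ for which $(r,z)$ is a demand. It is therefore enough to serve the demands. For a fixed $r$, the sets $T_z$ of different demands are disjoint.

For each demand choose a set
$$A(r,z)\subseteq N_r(z)\setminus W_r[z]$$
with exactly $2^rw_r$ elements. The choice of $d_r$ allows this.

Let $v\in A(r,z)$, and take a path which witnesses that $v\in N_r(z)$. Its $<_r$-least vertex is not $v$, since $v\notin W_r[z]$. So this least vertex belongs to $T_z\cap W_r[v]$. As the sets $T_z$ are disjoint, for each $r$ the vertex $v$ belongs to at most $w_r$ of the sets $A(r,z)$.

Let each demand divide one unit of weight equally among the members of its set. Each vertex receives in total at most
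$$\sum_{r\ge1}\frac{w_r}{2^rw_r}=1.$$
Hence any $k$ of the sets together contain at least $k$ vertices. By (F2) they have distinct representatives. The representative $v$ of $A(r,z)$ is $r$-high and has a neighbor in $T_z$. Let $\ell(v)$ be such a neighbor. □

A *candidate* for a vertex $z$ is a proper ancestor $v$ of $z$ such that $\ell(v)$ is defined and lies in $T_z$. If $z$ has candidates, the one nearest to the root is its *sponsor* $s(z)$. Sponsors do not depend on $r$ either.

(♠5) *If $s(z)=v$, then $s(z')=v$ for every $z'$ on the tree path from $z$ down to $\ell(v)$.*

Indeed, $v$ is a candidate for $z'$, and any candidate for $z'$ above $v$ would also be a candidate for $z$.

Define two sets of pairs of adjacent vertices. Let $z$ have a sponsor $v$. If $z=\ell(v)$, put $(z,v)$ into $\mathit{Up}$. Otherwise put $(z,z')$ into $\mathit{Down}$, where $z'$ is the child of $z$ on the way to $\ell(v)$. By (♠5) we have:

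(♠6) *From a vertex $z$ with a sponsor there is exactly one walk that consists of some $\mathit{Down}$ steps followed by one $\mathit{Up}$ step. It has at most $h(z)$ $\mathit{Down}$ steps and ends in $s(z)$.*

### 4.4 Blocks and their names

In this subsection $r$ is fixed. We write $t,d,w$ for $t_r,d_r,w_r$, and drop $r$ from the words high, low and busy.

Call a vertex *rich* if it is high or has a high sponsor. Otherwise call it *poor*. Poor vertices are low.

**Lemma 8.** *Busy vertices are rich. Descendants of poor vertices are poor.*

*Proof.* Let $z$ be busy, and take $v$ from Lemma 7. Since $v$ is high, it is not in $T_z$. By (♠2) it is a proper ancestor of $z$, and so a candidate for $z$. The sponsor of $z$ is $v$ or an ancestor of $v$, so it is high.

For the second claim we show that the parent $z'$ of a rich vertex $z$ is rich. We may assume that $z'$ is low. Then $z$ is low and $s(z)$ is high. So $s(z)$ is a proper ancestor of $z'$, and hence a candidate for $z'$. As before, $s(z')$ is high. □

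For any vertex $x$, let $\Pi(x)$ be the set of rich vertices $v$ that can be reached from $x$ by a path of length at most $r$ whose vertices, other than $v$, are poor. If $x$ is rich, then $\Pi(x)=\{x\}$.

**Lemma 9.** *$|\Pi(x)|\le td$ for every vertex $x$.*

*Proof.* Let $x$ be poor. It has at most $t$ low ancestors, counting itself, since their heights are distinct.

Let $v\in\Pi(x)$ be reached by a path $P$, and let $z$ be the top vertex of $P-v$. Then $z$ is a poor ancestor of $x$. By Lemma 8, $z$ is not busy and $v\notin T_z$. By (♠2), $v$ is a proper ancestor of $z$.

If $v$ is low, it is one of the at most $t$ low ancestors of $x$. If $v$ is high, the part of $P$ from $z$ to $v$ shows that $v\in N_r(z)$. There are at most $t$ choices of $z$, and for each of them $|N_r(z)|\le d-1$. Altogether there are at most $t+t(d-1)=td$ choices of $v$. □

We now divide the rich vertices into *blocks*, and give each rich vertex an *address*.

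- Two high vertices are in the same block if they lie on the same tape and have the same value of $\lfloor\mathrm{pos}/t\rfloor$. The address of a high vertex $u$ is $\mathrm{pos}(u)\bmod t$.
- A low rich vertex $u$ belongs to the block of its sponsor. Its address is the pair $(\mathrm{pos}(s(u))\bmod t,\;h(u))$.

The low vertices with a given sponsor $v$ are all ancestors of $\ell(v)$, so they have distinct heights. Hence the addresses within a block are distinct, and a block has at most $t+t^2\le2t^2$ vertices.

For rich vertices $u$ and $v$, write $u\to v$ if $v\in\Pi(x)$ for some $x\in W_r[u]$. By Lemma 9, each $u$ has at most $wtd$ outgoing arrows. So the arrows from one block reach at most $2wdt^3$ blocks. By (F1) and (♠4), we can give each block a *name*, a string of $t/2^{r+1}$ bits, so that distinct blocks joined by an arrow have different names. Define
$$
\gamma_r(u)=\begin{cases}(\text{name of the block of }u,\ \text{address of }u)&\text{if $u$ is rich,}\\ (\text{poor},\ h(u))&\text{if $u$ is poor.}\end{cases}
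$$
This function has finitely many values.

**Lemma 10.** *Every nonempty connected set $S$ with at most $r$ vertices has a center with respect to $\gamma_r$.*

*Proof.* If all vertices of $S$ are poor, its top vertex is a center, because its height is finite and greater than all the other heights in $S$.

Otherwise let $x$ be the $<_r$-least vertex of $S$. Let $v$ be a rich vertex of $S$ nearest to $x$ in the subgraph induced by $S$. Then $v\in\Pi(x)$. For any other rich $u\in S$ we have $x\in W_r[u]$, and so $u\to v$. If $u$ and $v$ are in different blocks, their names differ. If they are in the same block, their addresses differ. So $v$ is a center. □

It remains to store the names. Consider a block whose high vertices have positions in the interval $[jt,(j+1)t)$. Their tape contains all positions from $[(j-1)t,jt)$. For a finite tape this is because $j\ge1$, and for an infinite tape because its positions decrease forever.

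Exactly $t/2^{r+1}$ of these positions are congruent to $2^r$ modulo $2^{r+1}$. Write the name of the block in their data bits, in decreasing order of position.

Do this for every $r\ge1$. Different values of $r$ use positions with different values of $\nu$. For the same $r$, different blocks use different tapes or disjoint intervals. So no data bit is written twice. Set the unused bits to $0$.

(♠7) *For an $r$-high vertex $u$, the word $\mathrm{word}_{2t_r}(u)$ determines $\gamma_r(u)$.*

Indeed, by (♠3) the word determines the address of $u$. The name of the block of $u$ is stored fewer than $2t_r$ cells ahead of $u$, at distances determined by that address.

### 4.5 The coloring, and how to read it

First we simulate the virtual cells. For each limit $z$, choose distinct children $c_1,c_2,\dots$ with $h(c_i)\ge i$. Attach a copy of the label of $z_i$, as a *note*, to the vertex $\mathrm{next}^i(c_i)$. Each child of a limit is the first cell of its own finite tape, so no tape carries two notes. Therefore:

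(♠8) *The virtual cell $z_i$ has label $\lambda$ if and only if $z$ has a child $c$ such that $\mathrm{next}^i(c)$ is defined and carries the note $\lambda$.*

Apply Lemma 6 to four relations: the child relation, the function $\mathrm{next}$ restricted to vertices, $\mathit{Down}$, and $\mathit{Up}$. Refine the resulting coloring by recording, for each vertex, its label, its note if it has one, whether it is a limit, and whether it has a sponsor. This is our coloring. It is proper, and the number of colors is bounded in terms of $w_2$.

Each function $\mathrm{word}_L$ is readable, by induction on $L$. The color of $z$ gives the first letter, and tells whether $z$ is a leaf, a limit, or neither. For a leaf there is nothing more to read. For a limit, the other letters are given by (♠8). For any other vertex, they form $\mathrm{word}_{L-1}(\mathrm{next}(z))$.

Now fix $r$ and put $t=t_r$. By (♠3), local formulas define the set of high vertices and, for each $h<t$, the set of vertices of height $h$. By (♠7), they define each class of $\gamma_r$ that consists of high vertices.

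For a low vertex $u$, the color tells whether $u$ has a sponsor. If it has none, $\gamma_r(u)=(\text{poor},h(u))$. If it has one, (♠6) lets a local formula test the value of $\mathrm{word}_{2t}(s(u))$, by a disjunction over the fewer than $t$ possible $\mathit{Down}$ steps. This word tells whether the sponsor is high and, if so, gives its name and address. Together with $h(u)$, it determines $\gamma_r(u)$.

So every $\gamma_r$ is readable. By Lemmas 10 and 5, $\gamma_r$ is $p$-centered for $r=p\,2^{p+1}$. This completes the proofs of the Main Lemma and of Theorem 1. □

## 5. Discussion

### 5.1 Back to the chase

In [GM13] the database is finite, and the coloring is chosen after the query. Theorem 1 removes both restrictions.

Let $\mathcal T$ be a finite, constant-free set of datalog rules and of existential rules $\Psi(\bar x,y)\Rightarrow\exists\bar z\,\Phi(y,\bar z)$, whose body and head share only the variable $y$. Assume that $\mathcal T$ is BDD: every conjunctive query $Q$, possibly with free variables, has a UCQ rewriting $Q'$ that computes its certain answers on every database.

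For a database $D$, let the *skeleton* $\mathcal S$ consist of all elements of $\mathit{Chase}(D,\mathcal T)$, the atoms of $D$, and the atoms created by existential rules. Given a coloring $\bar{\mathcal S}$, let $F_n$ be the closure of $M_n(\bar{\mathcal S})$ under the datalog rules. It is a finite structure.

**Corollary 1.** *Let $\mathcal T$ be as above, and let $D$ be a countable database whose Gaifman graph has bounded expansion. Then one coloring of $\mathcal S$ has both of the following properties.*

1. *For each conjunctive query $Q(y)$, all sufficiently large $n$, and all elements $e$, we have $F_n\models Q(q_n(e))$ if and only if $\mathit{Chase}(D,\mathcal T)\models Q(e)$.*
2. *For all sufficiently large $n$, the structure $F_n$ is a model of $\mathcal T$.*

*Proof.* The skeleton arises from $D$ by repeatedly attaching a piece, with at most $b$ new elements, at a single old element. Here $b$ depends only on $\mathcal T$. Given $r$, order $D$ optimally, put it first, and put each piece after its point of attachment.

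The set $W_r[u]$ then meets only pieces on the way from $u$ back to $D$, and at most $r+1$ of them. Its part inside $D$ is contained in $W_r[u_0]$, where $u_0$ is the element at which that way enters $D$. So the Gaifman graph of $\mathcal S$ has bounded expansion, and $\mathcal S$ has a convergent coloring.

The rest is the argument of [GM13, Section 3.3]. The chase is the datalog closure of $\mathcal S$, so $q_n$ maps it homomorphically onto $F_n$. Conversely, if $F_n\models Q(q_n(e))$, then $M_n(\bar{\mathcal S})\models Q'(q_n(e))$. For large $n$ this gives $\mathcal S\models Q'(e)$, and so the chase satisfies $Q(e)$. This proves (1).

Apply (1) to the bodies of the existential rules. For large $n$, if a body holds at $q_n(e)$ in $F_n$, it holds at $e$ in the chase. The image of a witness in the chase is then a witness in $F_n$. This proves (2). □

### 5.2 Finite graphs and advice

Let $\mathcal G$ be a class of finite graphs of bounded expansion. Apply the Main Lemma to the disjoint union of its members, one of each isomorphism type. A local formula never leaves a component, so the same formulas work in each member separately.

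**Corollary 2.** *For each class $\mathcal G$ of finite graphs of bounded expansion there is a number $k$ such that the graphs in $\mathcal G$ can be colored with $k$ colors, with the following property. For each $p$, one finite list of local formulas defines a $p$-centered function in all these colored graphs.*

A network can evaluate a local formula in a constant number of rounds, with messages of constant size and without identifiers. So a constant number of advice bits per vertex, given before $p$ is known, lets it compute a $p$-centered coloring in time that depends only on $p$ and $\mathcal G$. The algorithm of [NO16], which uses no advice, takes a number of rounds logarithmic in the size of the graph.

### 5.3 Why dense structures are different

Theorem 1 speaks about all structures over a graph together. One might hope that each individual ptp-conservative structure has a convergent coloring. This is false. Our proof needs a path wherever something has to be stored, and a dense structure can demand more distinctions than its paths can record.

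**Theorem 2.** *There is a countable directed graph that is ptp-conservative and has no convergent coloring.*

*Proof.* For $r\ge2$, let $\mathcal C_r$ consist of $r^r+1$ disjoint directed paths, called strands, each with $r$ vertices. Add an edge from the last vertex of each strand to the first vertex of every *other* strand. Let $\mathcal C$ be the disjoint union of all the $\mathcal C_r$. No vertex of $\mathcal C_r$ lies on a closed directed walk of length $r$.

Take a coloring of $\mathcal C$ with $k$ colors, and let $r\ge\max(k,2)$. Two strands of $\mathcal C_r$ have the same sequence of colors. Exchanging them is an automorphism of the colored structure, so every $q_n$ identifies them. This creates a closed walk of length $r$ through their image. So the coloring is not $n$-conservative up to size $r$ for any $n$.

To see that $\mathcal C$ is ptp-conservative, fix $m$. Obtain $\mathcal C'$ from $\mathcal C$ by identifying all strands of $\mathcal C_r$, for each $r>m$. This turns $\mathcal C_r$ into a directed cycle of length $r$.

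The map $\mathcal C\to\mathcal C'$ preserves positive $m$-types. Indeed, a match of a query with $m$ variables misses some vertex of each new cycle. What remains of the cycle is a directed path. It lifts to $\mathcal C_r$ through any prescribed preimage of one of its vertices, because every vertex of $\mathcal C_r$ has a successor and a predecessor.

The structure $\mathcal C'$ has bounded degree. By Theorem 1, it has a homomorphism to a finite structure $M$ that preserves positive $m$-types. Color each element of $\mathcal C$ by its image in $M$. The map $\mathcal C\to M$ then factors through $M_1(\bar{\mathcal C})$, so this coloring is $1$-conservative up to size $m$. □

For this structure the number of colors really must grow with $m$. For countable structures of bounded expansion it never has to.
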